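\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bal}{\boldsymbol{\alpha}}

\title{Stationary Markovian Arrival Processes:\\ Sharp Bounds on Interval Variability\\ from Count Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The burstiness of a stationary point process is usually measured either by the squared coefficient of variation $c^2$ of its inter-event times or by the limiting index of dispersion $d^2$ of its counts. We ask how large $c^2$ can be for a given $d^2$ when the process is an irreducible Markovian arrival process with $p$ phases. For Markov Modulated Poisson Processes (MMPPs) with $p\ge2$ we prove that
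\[
c^2-1\le \frac2p\Big\lfloor \frac{p^2}{4}\Big\rfloor\,(d^2-1),
\]
and that the constant is best possible for every $p$. The simpler inequality $c^2\le d^2$ holds when the modulating chain is reversible, but can fail with three phases. For general Markovian arrival processes we prove $c^2+1\le(p+1)d^2$, with equality for Erlang renewal processes. The proof for MMPPs determines the largest factor by which harmonic extension from a set of states can increase the Dirichlet form of an irreducible $p$-state chain.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Markovian Arrival Process (MAP) of order $p$ counts selected transitions of an irreducible continuous time Markov chain with $p$ states, called phases. The generator is split as $Q=C+D$, where $D$ holds the rates of the transitions that produce an event; see \cite{asmussen}, Chapter~XI. When $D$ is diagonal the MAP is a Markov Modulated Poisson Process (MMPP), and when $C$ is diagonal it is a Markovian Switched Poisson Process (MSPP). MMPPs in particular are a standard model for bursty streams of events.

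Burstiness can be read from the intervals or from the counts. Let $T$ be an inter-event time of the event-stationary process, and let $N(t)$ be the number of events of the time-stationary process in $[0,t]$. The two usual measures are
\[
c^2=\frac{\Var(T)}{(\E[T])^2}
\qquad\mbox{and}\qquad
d^2=\lim_{t\to\infty}\frac{\Var(N(t))}{\E[N(t)]}.
\]
Both equal $1$ for a Poisson process. For an MMPP they are linked through the lag-$j$ autocorrelations $\rho_j$ of the inter-event times:
\begin{equation}\label{eq:rho}
d^2=c^2\Big(1+2\sum_{j\ge1}\rho_j\Big).
\end{equation}

Asanjarani and Nazarathy \cite{AN} compared each measure with $1$. They showed that $d^2\ge1$ in both classes and that $c^2\ge1$ for MSPPs. They conjectured that $c^2\ge1$ for MMPPs, and He \cite{He} later proved this. The link \eqref{eq:rho} was set aside in \cite{AN} because the autocorrelations are hard to control. Yet the formulas given there for a two-state MMPP, with event rates $\lambda_1\ne\lambda_2$ and switching rates $\sigma_1,\sigma_2$, imply
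\[
\frac{d^2-1}{c^2-1}=1+\frac{\lambda_1\lambda_2}{\lambda_1\sigma_2+\lambda_2\sigma_1}.
\]
Slow switching makes this ratio arbitrarily large, but it is never below $1$. This suggests comparing the two measures with each other. \emph{Given the order and the value of $d^2$, how large can $c^2$ be?} We establish the following.
\begin{description}
\item (A) Every MAP satisfies $c^2+1\le(\ell+1)d^2$, where $\ell\le p$ is the largest number of phases on a self-avoiding path of transitions without events. Equality is attained for every $\ell$.
\item (B) An MMPP with reversible $Q$ satisfies $c^2\le d^2$. Without reversibility this can fail already for $p=3$.
\item (C) Every MMPP of order $p\ge2$ satisfies $c^2-1\le K_p\,(d^2-1)$, where
\begin{equation}\label{eq:Kp}
K_p=\frac2p\Big\lfloor\frac{p^2}4\Big\rfloor=
\begin{cases} p/2, & p \mbox{ even},\\ p/2-1/(2p), & p \mbox{ odd}.\end{cases}
\end{equation}
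For no $p$ can $K_p$ be replaced by a smaller constant.
\end{description}
Statement (C) is the main result. It turns two routinely estimated quantities into a lower bound on the order of any MMPP that matches them.

For order two, the autocorrelations of MAPs are well understood; see \cite{HML} and \cite{RC}. We know of no earlier bound of type (C) for higher orders. Statement (A) contains two known inequalities. For renewal processes, where $c^2=d^2$, it gives the bound $c^2\ge1/p$ of Aldous and Shepp \cite{AS}; see \cite{Woods} for related bounds on classical clocks. For MSPPs, where $\ell=1$, it is a case of the clock uncertainty relation of Prech et al.\ \cite{Prech}. That relation involves the mean time to the next transition of the underlying chain. In contrast, (A) involves the time to the next event, whatever happens unobserved in between.

Behind (C) lies a question about non-reversible chains. Replacing a function by the harmonic extension of its values on a set of states cannot increase its Dirichlet form if the chain is reversible. In general it can. Cohen et al.\ \cite{Cohen} met this effect in Schur complements of Eulerian Laplacians, and noted that on a directed cycle the factor is linear in $p$. The usual tool for upper bounds of this kind is a sector condition, as in Lemma~2.6 of \cite{GL}. However, the sector constant of the directed cycle is $1/\sin^2(\pi/p)$, which is of order $p^2$. We show that the worst factor, over all irreducible $p$-state chains and all sets of states, is exactly $K_p$.

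Section~\ref{sec2} expresses $c^2$ and $d^2$ through the Dirichlet form and collects the tools that we use. Section~\ref{sec3} proves (A)--(C). Section~\ref{sec4} treats the ratio $c^2/d^2$ for MMPPs, where a gap remains, and Section~\ref{sec5} concludes.

\section{Preliminaries}
\label{sec2}

\paragraph*{MAPs:} Throughout, the phases are $V=\{1,\ldots,p\}$ with $p\ge2$, the generator $Q=C+D$ is irreducible, and $D\neq0$. The entries of $D$ and the off-diagonal entries of $C$ are non-negative. We identify functions on $V$ with column vectors, and a prime on a vector denotes its transpose. Let the row vector $\bpi$ be the stationary distribution of $Q$. The event rate is $\lambda^*=\bpi D\one$, and the event-stationary process starts from $\bal=\bpi D/\lambda^*$. Since $\bpi D=-\bpi C$,
\begin{equation}\label{eq:occ}
\bal(-C)^{-1}=\bpi/\lambda^*.
\end{equation}
Let $g$ be the unique solution of
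\begin{equation}\label{eq:g}
-Qg=D\one-\lambda^*\one,\qquad \bpi g=0.
\end{equation}
Thus $g=D_Q^\sharp D\one$, where $D_Q^\sharp$ is the deviation matrix of $Q$. We use the standard formulas (see Section~2 of \cite{AN})
\begin{equation}\label{eq:cd}
c^2+1=2\lambda^*\,\bpi(-C)^{-1}\one,
\qquad
d^2=1+\frac2{\lambda^*}\,\bpi Dg.
\end{equation}

\paragraph*{The Dirichlet form:} For $x\ne y$ put $w(x,y)=\pi_xQ_{xy}$. An \emph{edge} is an ordered pair $e=(x,y)$ of distinct states with $w(e)>0$. We write $\nabla f(e)=f(y)-f(x)$, and call $e$ \emph{rising} or \emph{falling} for $f$ when $\nabla f(e)>0$ or $\nabla f(e)<0$. By stationarity,
\[
w(x):=\sum_{y\neq x}w(x,y)=\sum_{y\neq x}w(y,x).
\]
Let $\Pi=\mathrm{diag}(\pi_x)$ and $L=-\Pi Q$. All row sums and column sums of $L$ vanish, and
\[
\cE(f):=f'Lf=\frac12\sum_e w(e)\,\nabla f(e)^2 .
\]
In particular, \eqref{eq:g} gives
\begin{equation}\label{eq:Eg}
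\cE(g)=\sum_x\pi_x(D\one)_x\,g(x).
\end{equation}
For non-empty $B\subseteq V$, the \emph{harmonic extension} $H_Bf$ is the unique function that equals $f$ on $B$ and satisfies $LH_Bf=0$ off $B$.

\paragraph*{MMPP:} Let $D=\mathrm{diag}(\lambda_x)$, and put $z_x=\pi_x\lambda_x$ and $Z=\mathrm{diag}(z_x)$. Write $M[A]$ for the principal submatrix of $M$ indexed by $A$, with $\det M[\emptyset]=1$. For every $p\times p$ matrix $M$,
\begin{equation}\label{eq:det}
\det(M+Z)=\sum_{B\subseteq V}\det M[B^c]\prod_{x\in B}z_x .
\end{equation}
We have $\det L=0$. For $B\ne\emptyset$, irreducibility makes $L[B^c]$ a non-singular M-matrix, so its determinant is positive. Hence
\[
\omega_B=\frac{\det L[B^c]\,\prod_{x\in B}z_x}{\det(L+Z)}
\]
is a probability distribution on the non-empty subsets of $V$. It is the law of the set of roots of a random spanning forest (compare \cite{AG}), although we do not need this interpretation.

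\begin{lemma}\label{lem:rep}
For an MMPP,
\[
d^2-1=\frac2{\lambda^*}\,\cE(g)
\qquad\mbox{and}\qquad
c^2-1=\frac2{\lambda^*}\sum_{B\neq\emptyset}\omega_B\,\cE(g-H_Bg).
\]
\end{lemma}

\begin{proof}
The first formula follows from \eqref{eq:cd} and \eqref{eq:Eg}, because $D$ is diagonal.

Put $\phi=Lg=z-\lambda^*\bpi'$, so that $\one'\phi=0$. The matrix $L+Z=-\Pi C$ satisfies $(L+Z)\one=z$ and $\one'(L+Z)=z'$. Expanding and using \eqref{eq:cd},
\[
\phi'(L+Z)^{-1}\phi=\lambda^*-2\lambda^*+(\lambda^*)^2\,\bpi(-C)^{-1}\one=\frac{\lambda^*}2(c^2-1).
\]
Now apply \eqref{eq:det} to $M=L+\phi\phi'$. The term $B=\emptyset$ vanishes since $M\one=0$. On both sides use the identity $\det(A+vv')=(1+v'A^{-1}v)\det A$. This gives
\[
\phi'(L+Z)^{-1}\phi=\sum_{B\ne\emptyset}\omega_B\,\phi_{B^c}'\,L[B^c]^{-1}\phi_{B^c}.
\]
Finally, $u=g-H_Bg$ vanishes on $B$ and satisfies $Lu=\phi$ off $B$. Therefore $\phi_{B^c}'L[B^c]^{-1}\phi_{B^c}=u'\phi=u'Lu=\cE(u)$.
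\end{proof}

The lower bound $c^2\ge1$ of \cite{He} is visible in this formula. We will use the formula for upper bounds.

\paragraph*{Excursions:} The \emph{forward chain} moves from $x$ to $y$ with probability $w(x,y)/w(x)$, and the \emph{reversed chain} does so with probability $w(y,x)/w(x)$. Fix a non-empty $B\subseteq V$. Let $\mu_x$ and $\nu_x$ be the laws of the first state of $B$ visited by the forward and the reversed chain, respectively, when started at $x$. Time zero is included, and $H_Bf(x)=\mu_x(f)$, the mean of $f$ under $\mu_x$.

A \emph{$B$-excursion} is a path of edges $\gamma=(x_0,\ldots,x_n)$, $n\ge1$, with $x_0,x_n\in B$ and $x_1,\ldots,x_{n-1}\notin B$. We write $\gamma^-=x_0$ and $\gamma^+=x_n$, and give $\gamma$ the weight
\[
m(\gamma)=\frac{\prod_{i=1}^n w(x_{i-1},x_i)}{\prod_{i=1}^{n-1}w(x_i)}.
\]
This equals $w(x_0)$ times the probability that the forward chain follows $\gamma$. It also equals $w(x_n)$ times the probability that the reversed chain follows $\gamma$ backwards. So the excursions that start at $b\in B$ have total weight $w(b)$, and so do those that end at $b$.

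\begin{lemma}\label{lem:exc}
\begin{description}
\item{\rm(i)} For $A_0,A_1\subseteq B$, the excursions from $A_0$ to $A_1$ traverse the edge $(x,y)$ with total weight $\nu_x(A_0)\,w(x,y)\,\mu_y(A_1)$, counting multiplicities.
\item{\rm(ii)} For every $f$, $\ 2\cE(H_Bf)=\sum_\gamma m(\gamma)\big(f(\gamma^+)-f(\gamma^-)\big)^2$.
\item{\rm(iii)} For $x\notin B$ there is $r_x>0$ with the following properties for all $a,b\in B$. The $(B\cup\{x\})$-excursions from $a$ to $x$ have total weight $r_x\nu_x(a)$, and those from $x$ to $b$ have total weight $r_x\mu_x(b)$. The $B$-excursions from $a$ to $b$ that visit $x$ have total weight $r_x\nu_x(a)\mu_x(b)$.
\end{description}
\end{lemma}

\begin{proof}
(i) If $(x_i,x_{i+1})=(x,y)$, then $m(\gamma)$ is the product of three factors: the probability of $(x_i,\ldots,x_0)$ for the reversed chain, the weight $w(x,y)$, and the probability of $(x_{i+1},\ldots,x_n)$ for the forward chain. Sum over the two pieces.

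(ii) With $h=H_Bf$,
\[
\cE(h)=\sum_{b\in B}f(b)\sum_{y\neq b} w(b,y)\big(f(b)-h(y)\big)=\sum_\gamma m(\gamma)f(\gamma^-)\big(f(\gamma^-)-f(\gamma^+)\big).
\]
The claim follows since $\sum_\gamma m(\gamma)f(\gamma^-)^2=\sum_\gamma m(\gamma)f(\gamma^+)^2$.

(iii) Define $r_x$ so that the $(B\cup\{x\})$-excursions from $x$ to $x$ have total weight $w(x)-r_x$. Then each of the two chains, started at $x$, reaches $B$ before returning to $x$ with probability $r_x/w(x)>0$. The first two claims follow from the strong Markov property at the returns to $x$. For the third, cut the excursion at its first visit to $x$.
\end{proof}

\paragraph*{Flows:} We build flows from weighted paths, as in the method of random paths for electrical networks \cite{LP}. Suppose that each excursion $\gamma$ is given an \emph{amplitude} $\Delta(\gamma)\ge0$ and \emph{keeps} some of the edges that it traverses. For a family $\Gamma$ of excursions and a set $F$ of edges put
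\[
\theta_\Gamma(e)=\sum_{\gamma\in\Gamma:\ \gamma\text{ keeps }e}m(\gamma)\Delta(\gamma),
\qquad
\|\theta_\Gamma\|_F^2=\sum_{e\in F}\frac{\theta_\Gamma(e)^2}{w(e)}.
\]
We omit $\Gamma$ or $F$ when it consists of all excursions or all edges. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS1}
\Big(\sum_\gamma m(\gamma)\Delta(\gamma)\sum_{e\text{ kept by }\gamma}|\nabla f(e)|\Big)^2\le2\,\cE(f)\,\|\theta\|^2 .
\end{equation}
Suppose further that each member of $\Gamma$ keeps at most one edge of $F$, and that for each $e\in F$ the members of $\Gamma$ that keep $e$ have total weight at most $\tau w(e)$. Applying Cauchy--Schwarz to each $\theta_\Gamma(e)$ and summing over $F$ gives
\begin{equation}\label{eq:CS2}
\|\theta_\Gamma\|_F^2\le\tau\sum_{\gamma\in\Gamma}m(\gamma)\Delta(\gamma)^2 .
\end{equation}

Our last tool is a form of the classical fact that a non-trivial projection and its complement have the same norm; see \cite{Szyld}.

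\begin{lemma}\label{lem:angle}
Let $\|\cdot\|$ be the seminorm of a positive semidefinite symmetric bilinear form, and let $K\ge1$. If $\|a\|^2\le K\|a+tb\|^2$ for all real $t$, then $\|b\|^2\le K\|b+ta\|^2$ for all real $t$.
\end{lemma}

\begin{proof}
This is trivial if $\|a\|\,\|b\|=0$. Otherwise, minimizing over $t$ shows that both statements are equivalent to $\langle a,b\rangle^2\le(1-1/K)\|a\|^2\|b\|^2$.
\end{proof}

\section{Main Results}
\label{sec3}

We begin with general MAPs. Let $\ell$ be the largest $n$ for which there are distinct phases $x_1,\ldots,x_n$ with $C_{x_ix_{i+1}}>0$ for all $i<n$. As in \cite{AS}, the proof combines a martingale with the Cauchy--Schwarz inequality along a path.

\begin{proposition}\label{prop:map}
Every irreducible MAP satisfies
\[
c^2+1\le(\ell+1)\,d^2\le(p+1)\,d^2 .
\]
Equality holds throughout for the Erlang renewal process with $p$ phases.
\end{proposition}

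\begin{proof}
Start the phase process $X$ from $\bal$ and run it up to and including the first event, at time $T$. A \emph{labelling} $\xi=(\xi^0,\xi^C,\xi^D)$ assigns a number $\xi^0(x)$ to starting in $x$, a number $\xi^C(x,y)$ to a transition from $x$ to $y$ without an event, and a number $\xi^D(x,y)$ to a transition with an event. Let $S(\xi)$ be the sum of the labels collected during the run, and let $\|\xi\|^2$ be the expected sum of their squares. By \eqref{eq:occ},
\[
\|\xi\|^2=\sum_x\alpha_x\xi^0(x)^2+\frac1{\lambda^*}\sum_x\pi_x\Big(\sum_{y\ne x}C_{xy}\xi^C(x,y)^2+\sum_yD_{xy}\xi^D(x,y)^2\Big).
\]
Define the drift $\bar\xi(x)=\sum_{y\ne x}C_{xy}\xi^C(x,y)+\sum_yD_{xy}\xi^D(x,y)$. The sum of the transition labels, compensated by the integrated drift and stopped at $T$, is a square integrable martingale starting from $0$. Its quadratic variation is the sum of the squared transition labels. Hence
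\begin{equation}\label{eq:iso}
\|\xi\|^2=\E\Big[\Big(S(\xi)-\int_0^T\bar\xi(X(t))\,dt\Big)^2\Big].
\end{equation}

Put $v=\lambda^*(-C)^{-1}\one$ and consider the two labellings
\[
\xi=\big(0,\ g(y)-g(x),\ 1+g(y)-g(x)\big),
\qquad
\eta=\big(v(x),\ v(y)-v(x),\ -v(x)\big).
\]
Their drifts are $Qg+D\one=\lambda^*\one$ and $Cv=-\lambda^*\one$. Expanding the squares and using \eqref{eq:Eg} and \eqref{eq:cd},
\[
\lambda^*\|\xi\|^2=2\cE(g)+\lambda^*+2\bpi Dg-2\sum_x\pi_x(D\one)_xg(x)=\lambda^*d^2 .
\]
The labels of $\eta$ telescope, so $S(\eta)=0$, and \eqref{eq:iso} gives $\|\eta\|^2=\E[(\lambda^*T)^2]=c^2+1$.

The labelling $\zeta=\xi+\eta$ has zero drift. So for every real $t$,
\[
\|\zeta\|^2=\E[S(\zeta)^2]=\E[S(\zeta+t\eta)^2].
\]
On transitions without events, the labels of $\zeta+t\eta$ are increments of a function on $V$. Erasing the loops of the path before the event therefore leaves $S(\zeta+t\eta)$ unchanged. At most $\ell+1$ labels remain: one for the start, at most $\ell-1$ for transitions without events, and one for the event. By Cauchy--Schwarz, $\|\zeta\|^2\le(\ell+1)\|\zeta+t\eta\|^2$. Lemma~\ref{lem:angle} now yields
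\[
c^2+1=\|\eta\|^2\le(\ell+1)\|\eta-\zeta\|^2=(\ell+1)\,d^2 .
\]
For the Erlang renewal process, $\ell=p$ and $c^2=d^2=1/p$.
\end{proof}

An MSPP has $\ell=1$, so it satisfies $c^2-1\le2(d^2-1)$ whatever its order. This is the case covered by \cite{Prech}. Equality holds when each event moves the phase one step around a cycle. Indeed, if the mean holding times are $t_1,\ldots,t_p$, then $c^2+1=2d^2=2p\sum_it_i^2/(\sum_it_i)^2$.

For MMPPs, the two-state inequality extends easily to reversible modulation.

\begin{proposition}\label{prop:rev}
An irreducible MMPP with reversible $Q$ satisfies $c^2\le d^2$.
\end{proposition}

\begin{proof}
For non-empty $B$, put $h=H_Bg$ and $u=g-h$. Then $u'Lh=0$. Since $L$ is symmetric, $\cE(g)=\cE(u)+\cE(h)\ge\cE(u)$. Now apply Lemma~\ref{lem:rep}.
\end{proof}

Reversibility cannot be dropped. Take
\[
Q=\begin{pmatrix}-1&1&0\\0&-2&2\\2&0&-2\end{pmatrix}
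\qquad\mbox{and}\qquad
D=\begin{pmatrix}0&0&0\\0&4&0\\0&0&4\end{pmatrix}.
\]
Here $\bpi=\frac14(2,1,1)$, $\lambda^*=2$, $(-C)^{-1}\one=\frac18(11,3,5)'$ and $g=\frac14(-3,5,1)'$. By \eqref{eq:cd}, $c^2=11/4$ and $d^2=5/2$.

For general $Q$, Lemmas~\ref{lem:rep} and~\ref{lem:angle} reduce the problem to comparing $\cE(H_Bf)$ with $\cE(f)$. Loop erasure alone gives a factor of about $p$. To halve it, we use the fact that a chain that climbs must also descend. By the Markov property, a state that is used in both directions is less efficient in each. The next lemma makes this precise for excursions from one state.

\begin{lemma}\label{lem:one}
Let $x\in A\subseteq V$. Let $f\ge0$ satisfy $f(x)=0$ and be positive at $n$ states. Then, summing over $A$-excursions,
\[
\sum_{\gamma:\ \gamma^-=x}m(\gamma)f(\gamma^+)^2\le\frac{n+1}2\,\cE(f),
\qquad
\sum_{\gamma:\ \gamma^+=x}m(\gamma)f(\gamma^-)^2\le\frac{n+1}2\,\cE(f).
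\]
\end{lemma}

\begin{proof}
Reversing all edges preserves $\cE$ and exchanges the two sums. So it suffices to bound the first sum, which we call $\Phi$.

We work with $\{x\}$-excursions. Each begins with an $A$-excursion from $x$, its \emph{first leg}. The remainder, which may be empty, is its \emph{second leg}. Let the amplitude $\Delta$ be the value of $f$ at the end of the first leg. Summing out the second leg gives $\sum m\Delta^2=\Phi$.

By Lemma~\ref{lem:exc}(i) for the set $\{x\}$, the traversals of an edge $e$ have total weight $w(e)$. Suppose that $e$ leaves the state $y$. By the same lemma for the set $A$, the traversals in first legs have total weight $\tau_yw(e)$, where $\tau_y\in[0,1]$ depends only on $y$. So the traversals in second legs have total weight $(1-\tau_y)w(e)$.

An excursion with $\Delta=0$ keeps nothing. If $\Delta>0$, take the first leg from its last visit to $\{f=0\}$ onwards, erase loops, and keep the rising edges. Then take the second leg up to its first visit to $\{f=0\}$, erase loops, and keep the falling edges. The sum of $|\nabla f|$ over the kept edges is at least $2\Delta$. By \eqref{eq:CS1},
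\[
4\Phi^2\le2\,\cE(f)\,\|\theta\|^2 .
\]
We bound $\|\theta\|^2$ using \eqref{eq:CS2}. If $f(y)>0$, the rising edges out of $y$ contribute at most $\tau_y\Phi$, and the falling edges out of $y$ contribute at most $(1-\tau_y)\Phi$. Each excursion keeps at most one edge that starts in $\{f=0\}$, so all such edges together contribute at most $\Phi$. Hence $\|\theta\|^2\le(n+1)\Phi$, and the claim follows.
\end{proof}

We now apply this estimate at every state outside $B$, separately above and below the level of that state.

\begin{lemma}\label{lem:many}
For every non-empty $B\subseteq V$ and every $f$,
\[
\cE(H_Bf)^2\le\cE(f)\,\cE(H_Bf)+\frac{(p-|B|)(p+1)}4\,\cE(f)^2 .
\]
\end{lemma}

\begin{proof}
For a $B$-excursion $\gamma=(x_0,\ldots,x_n)$ put $Y_0=f(\gamma^-)$ and $Y_1=f(\gamma^+)$, and use the amplitude $\Delta=|Y_1-Y_0|$. By Lemma~\ref{lem:exc}(ii), $\sum m\Delta^2=2\cE(H_Bf)$.

Suppose that $Y_0<Y_1$. Let $j$ be the first index with $f(x_j)\ge Y_1$, and let $i$ be the last index before $j$ with $f(x_i)\le Y_0$. Erase the loops of $(x_i,\ldots,x_j)$ and keep the rising edges of the resulting path. The first edge of that path is rising, and we call it \emph{leading}. It starts at a state where $f\le Y_0$. The other kept edges are called \emph{inner}. They start at states outside $B$ where $Y_0<f<Y_1$. If $Y_0>Y_1$, do the same with $-f$ in place of $f$, so that only falling edges are kept. If $Y_0=Y_1$, keep nothing.

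An excursion keeps at most one edge out of each state, and the sum of $|\nabla f|$ over its kept edges is at least $\Delta$. By \eqref{eq:CS1},
\begin{equation}\label{eq:step}
4\,\cE(H_Bf)^2\le2\,\cE(f)\,\|\theta\|^2 .
\end{equation}
Let $F_x$ be the set of edges out of $x$. Let $W_x$ be the sum of $m\Delta^2$ over the excursions whose leading edge is in $F_x$, so that $\sum_xW_x=2\cE(H_Bf)$. If $x\in B$, every kept edge in $F_x$ is leading, and \eqref{eq:CS2} with $\tau=1$ gives $\|\theta\|^2_{F_x}\le W_x$. We claim that
\begin{equation}\label{eq:claim}
\|\theta\|_{F_x}^2\le W_x+\frac{p+1}2\,\cE(f),\qquad x\notin B .
\end{equation}
Summing these bounds over $x$ and substituting in \eqref{eq:step} proves the lemma.

To prove \eqref{eq:claim}, fix $x\notin B$ and subtract a constant so that $f(x)=0$. Let $f_+$ and $f_-$ be the positive and negative parts of $f$. Let $n_\pm$ be the number of states where $f_\pm>0$, and put
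\[
R_\pm=\sqrt{\tfrac12(n_\pm+1)\,\cE(f_\pm)} .
\]
We have $n_++n_-\le p-1$. Also $\cE(f_+)+\cE(f_-)\le\cE(f)$, because $|\nabla f|=|\nabla f_+|+|\nabla f_-|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:R}
(R_++R_-)^2\le\frac{p+1}2\,\cE(f).
\end{equation}
Lemma~\ref{lem:one} with $A=B\cup\{x\}$, together with Lemma~\ref{lem:exc}(iii), gives
\begin{equation}\label{eq:marg}
r_x\,\mu_x(f_\pm^2)\le R_\pm^2,\qquad r_x\,\nu_x(f_\pm^2)\le R_\pm^2 .
\end{equation}

Let $F^\uparrow$ be the set of rising edges out of $x$, and put $\sigma=\nu_x(f<0)$ and $\beta=\mu_x(f>0)$. Let $\Gamma_1$ and $\Gamma_0$ be the families of excursions that keep an edge of $F^\uparrow$ as an inner edge and as a leading edge, respectively. All these excursions visit $x$, so the product formula of Lemma~\ref{lem:exc}(iii) applies.

Members of $\Gamma_1$ have $Y_0<0<Y_1$, so $\Delta=f_+(\gamma^+)+f_-(\gamma^-)$. By Minkowski's inequality, the product formula and \eqref{eq:marg},
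\[
\Big(\sum_{\Gamma_1}m\Delta^2\Big)^{1/2}\le\sqrt\sigma\,R_++\sqrt\beta\,R_- .
\]
By Lemma~\ref{lem:exc}(i), we may take $\tau=\sigma$ in \eqref{eq:CS2}. Thus
\[
\|\theta_{\Gamma_1}\|_{F^\uparrow}\le M:=\sigma R_++\sqrt{\sigma\beta}\,R_- .
\]
Members of $\Gamma_0$ have $0\le Y_0<Y_1$, so $\Delta\le f_+(\gamma^+)$. Put $W^\uparrow=\sum_{\Gamma_0}m\Delta^2$. The product formula with \eqref{eq:marg}, and \eqref{eq:CS2} with $\tau=1-\sigma$, give
\[
W^\uparrow\le(1-\sigma)R_+^2
\qquad\mbox{and}\qquad
\|\theta_{\Gamma_0}\|_{F^\uparrow}^2\le(1-\sigma)W^\uparrow .
\]
By the triangle inequality,
\[
\|\theta\|_{F^\uparrow}^2-W^\uparrow\le\varphi\big(\sqrt{W^\uparrow}\big),
\qquad\mbox{where}\quad
\varphi(t)=\big(M+t\sqrt{1-\sigma}\big)^2-t^2 .
\]
The derivative of $\varphi$ is $2M\sqrt{1-\sigma}-2\sigma t$. It is non-negative for $0\le t\le R_+\sqrt{1-\sigma}$, because $M\ge\sigma R_+$. Evaluating $\varphi$ at the right endpoint,
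\begin{align*}
\|\theta\|_{F^\uparrow}^2-W^\uparrow
&\le\big(R_++\sqrt{\sigma\beta}\,R_-\big)^2-(1-\sigma)R_+^2\\
&\le\sigma\,(R_+^2+R_-^2)+2\sqrt{\sigma\beta}\,R_+R_- .
\end{align*}
Applying the same argument to $-f$ gives the corresponding bound for the falling edges out of $x$. There $W^\uparrow$ is replaced by $W_x-W^\uparrow$, and $\sigma,\beta$ are replaced by $\tilde\sigma=\nu_x(f>0)$ and $\tilde\beta=\mu_x(f<0)$. Now $\sigma+\tilde\sigma\le1$ and $\beta+\tilde\beta\le1$, and hence $(\sigma\beta)^{1/2}+(\tilde\sigma\tilde\beta)^{1/2}\le1$. Adding the two bounds gives $\|\theta\|_{F_x}^2-W_x\le(R_++R_-)^2$. With \eqref{eq:R}, this proves \eqref{eq:claim}.
\end{proof}

\begin{proposition}\label{prop:harm}
For every irreducible chain with $p\ge2$ states, every non-empty $B\subseteq V$ and every $f$,
\[
\cE(H_Bf)\le K_p\,\cE(f)
\qquad\mbox{and}\qquad
\cE(f-H_Bf)\le K_p\,\cE(f).
\]
\end{proposition}

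\begin{proof}
Put $h=H_Bf$ and $u=f-h$. Since $H_B(h+tu)=h$ for all $t$, the second inequality follows from the first by Lemma~\ref{lem:angle}. For the first, we may assume that $f$ is not constant on $B$, as otherwise $\cE(h)=0$. Put $\kappa=\cE(h)/\cE(f)$. Write $K_p=p/2-\epsilon_p/(2p)$, where $\epsilon_p$ is $0$ for even $p$ and $1$ for odd $p$.

Suppose that $|B|\ge3$. By Lemma~\ref{lem:many},
\[
\kappa^2-\kappa\le\frac{p^2-2p-3}4<\frac{p^2-2p-2}4\le K_p^2-K_p .
\]
Since $K_p\ge1$, this gives $\kappa<K_p$.

Now suppose that $B=\{a,b\}$, and normalize so that $f(a)=0$ and $f(b)=1$. Then $h(y)=\mu_y(b)$. Put $\tau(x)=\nu_x(a)$. The excursions from $a$ to $b$ and those from $b$ to $a$ have the same total weight. By Lemma~\ref{lem:exc}(ii), this weight is $\cE(h)$. Give all of them amplitude $1$ and erase their loops. Let those from $a$ to $b$ keep their rising edges, and let those from $b$ to $a$ keep their falling edges. Other excursions keep nothing. By Lemma~\ref{lem:exc}(i),
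\[
\frac{\theta(x,y)}{w(x,y)}\le
\begin{cases}
\tau(x)\,h(y), & (x,y) \mbox{ rising},\\
(1-\tau(x))(1-h(y)), & (x,y)\mbox{ falling}.
\end{cases}
\]
List the values of $\tau$ as $\tau_1\ge\cdots\ge\tau_p$ and those of $h$ as $h_1\ge\cdots\ge h_p$. Put
\[
s_i=\sqrt{\tau_ih_i},\qquad k_1=\sum_is_i^2,\qquad k_2=\sum_i(1-s_i)^2 .
\]
Here $s_1=1$ and $s_p=0$, so $k_1,k_2\ge1$. The edges of a self-avoiding path have distinct starting states and distinct end states. By the rearrangement inequality, the sum of $\tau(x)h(y)$ along such a path is at most $k_1$. Likewise, the sum of $(1-\tau(x))(1-h(y))$ is at most $\sum_i(1-\tau_i)(1-h_i)\le k_2$.

It follows that $\sum_{e\text{ rising}}\theta(e)^2/w(e)\le k_1\cE(h)$. On the other hand, $\sum_{e\text{ rising}}\theta(e)\nabla f(e)\ge\cE(h)$. By Cauchy--Schwarz,
\[
\sum_{e\text{ rising}}w(e)\nabla f(e)^2\ge\cE(h)/k_1 .
\]
The same holds for the falling edges with $k_2$. Adding the two gives
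\begin{equation}\label{eq:hm}
\kappa\le\frac{2k_1k_2}{k_1+k_2}=\frac{k_1+k_2}2-\frac{(k_1-k_2)^2}{2(k_1+k_2)} .
\end{equation}
Put $y_i=2s_i-1\in[-1,1]$ and $\delta=\sum_i(1-y_i^2)\ge0$. Then $k_1+k_2=p-\delta/2$ and $k_1-k_2=\sum_iy_i$. The function $(\sum_iy_i)^2+\delta$ is affine in each $y_i$. So its minimum over $[-1,1]^p$ is attained where all $y_i=\pm1$, and there it is at least $\epsilon_p$. Hence \eqref{eq:hm} gives
\[
\kappa\le\frac p2-\frac\delta4-\frac{(k_1-k_2)^2}{2p}\le\frac p2-\frac\delta4-\frac{\epsilon_p-\delta}{2p}\le K_p . \qedhere
\]
\end{proof}

We can now prove statement (C).

\begin{theorem}\label{thm:main}
Every irreducible MMPP of order $p\ge2$ satisfies
\[
c^2-1\le K_p\,(d^2-1).
\]
Moreover, $K_p$ is the supremum of $(c^2-1)/(d^2-1)$ over the irreducible MMPPs of order $p$ with $d^2>1$.
\end{theorem}

\begin{proof}
The inequality follows from Lemma~\ref{lem:rep} and Proposition~\ref{prop:harm}.

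For sharpness, let the phase move around the cycle $1\to2\to\cdots\to p\to1$ with mean holding times $t_i>0$, and let the event rates be $\lambda_i=a_i/t_i$. Put
\[
s=\sum_ia_i,\qquad t=\sum_it_i,\qquad \psi_i=a_i-\frac{s\,t_i}t .
\]
Then $\pi_i=t_i/t$, every edge has $w(e)=1/t$, $\lambda^*=s/t$, and $g(i)-g(i+1)=\psi_i$ with indices modulo $p$. For non-empty $B$ we have $\det L[B^c]=t^{-|B^c|}$, so $\omega_B$ is proportional to $\prod_{i\in B}a_i$. The function $u=g-H_Bg$ vanishes on $B$ and satisfies $u(i)-u(i+1)=\psi_i$ for $i\notin B$. So Lemma~\ref{lem:rep} becomes
\begin{equation}\label{eq:cyc}
d^2-1=\frac1s\sum_i\psi_i^2,
\qquad
c^2-1=\frac1s\sum_{B\neq\emptyset}\omega_B\Big[\sum_{i\notin B}\psi_i^2+\sum_I\Big(\sum_{i\in I}\psi_i\Big)^2\Big],
\end{equation}
where $I$ ranges over the maximal arcs of the cycle contained in $B^c$.

For $p=2$, take $a_1=0$ and $a_2>0$. Then $c^2=d^2>1$, and $K_2=1$.

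For $p\ge3$, put $k=\lfloor p/2\rfloor$, $n=p-k$ and $B_0=\{k,p\}$. Define
\[
v_i=\begin{cases}2n,& i<k,\\ n-k,& i\in B_0,\\ -2k,& k<i<p.\end{cases}
\]
Then $\sum_iv_i=0$. For small $\varepsilon>0$, take $a_i=1/\varepsilon$ on $B_0$ and $a_i=\varepsilon$ elsewhere, and take $t_i=a_i-\varepsilon^2v_i>0$. Then $t=s$ and $\psi=\varepsilon^2v$. Also $\omega_{B_0}\to1$ as $\varepsilon\to0$. By \eqref{eq:cyc},
\begin{align*}
\frac{c^2-1}{d^2-1}\ \longrightarrow\ &\frac{4n^2k(k-1)+4k^2n(n-1)}{4n^2(k-1)+4k^2(n-1)+2(n-k)^2}\\
&=\frac{4kn\,(2kn-p)}{2p\,(2kn-p)}=\frac{2kn}p=K_p . \qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor:order}
An irreducible MMPP with given values of $c^2$ and $d^2>1$ has order at least $2(c^2-1)/(d^2-1)$.
\end{corollary}

For instance, matching $c^2=2$ and $d^2=1.1$ requires at least twenty phases.

The constant in Proposition~\ref{prop:harm} is also best possible, since a smaller constant in either inequality would improve Theorem~\ref{thm:main}. Note that $\cE(H_Bf)$ is the quadratic form of the Schur complement of $L$ onto $B$. So $K_p$ is the exact worst case, among strongly connected Eulerian graphs on $p$ vertices, of the growth observed in \cite{Cohen}.

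\section{An Open Problem for MMPP}
\label{sec4}

In the extremal examples above with $p\ge3$, both $c^2$ and $d^2$ tend to $1$. Far from the Poisson case, the natural quantity is
\[
J_p=\sup\frac{c^2}{d^2},
\]
where the supremum is over irreducible MMPPs of order $p$. By \eqref{eq:rho}, $J_p$ determines how negative the sum of the autocorrelations can be. It also grows linearly in $p$.

\begin{proposition}\label{prop:ratio}
For $p\ge2$,
\[
\frac1p\Big\lfloor\frac{(p+1)^2}4\Big\rfloor\le J_p\le K_p .
\]
In particular $J_3=4/3$, and the infimum of $\sum_{j\ge1}\rho_j$ over irreducible MMPPs of order three is $-1/8$.
\end{proposition}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}, since $K_p\ge1$.

For the lower bound we use the cyclic MMPP of that proof. Put $k=\lfloor(p+1)/2\rfloor$ and $n=p-k$. Take $a_i=0$ and $t_i=1$ for $i\le n$, and take $a_i=1/\varepsilon$ and $t_i=\varepsilon$ for $i>n$. As $\varepsilon\to0$, we have $s\to\infty$ and $\omega_{\{n+1,\ldots,p\}}\to1$. Moreover $\psi_i/s$ tends to $-1/n$ for $i\le n$, and to $1/k$ for $i>n$. By \eqref{eq:cyc},
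\[
\frac{c^2}s\to\frac1n+1,\qquad\frac{d^2}s\to\frac1n+\frac1k .
\]
Hence $c^2/d^2\to(n+1)k/p$, which is the stated lower bound. For $p=3$ both bounds equal $4/3$, and the last claim follows from \eqref{eq:rho}.
\end{proof}

For $p\ge4$ the two bounds differ, by a factor of less than two, and we have not determined $J_p$. Is the lower bound the true value? More generally, which pairs $(c^2,d^2)$ are attained by MMPPs of order $p$?

\section{Conclusion}
\label{sec5}

Once the order of a MAP is fixed, the variability of its counts limits the variability of its intervals. The two diagonal classes of \cite{AN} behave differently in this respect. For MSPPs, $c^2-1$ is at most twice $d^2-1$ at every order. For MMPPs the best factor is $1$ under reversible modulation, and in general it is exactly $K_p$, which is about $p/2$. Cyclic modulation, which produces the non-monotone hazard rate reported in \cite{AN}, also gives the extreme cases here.

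For model fitting, a target with $c^2>d^2$ rules out every MMPP with a reversible phase process. Corollary~\ref{cor:order} then gives a lower bound on the order of any other MMPP that matches it.

\end{document}
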